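\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate,fullpage}

\newcommand\R{{\mathbb{R}}}
\newcommand\Z{{\mathbb{Z}}}
\newcommand\Q{{\mathbb{Q}}}
\renewcommand\P{{\mathbf{P}}}
\newcommand\E{{\mathbf{E}}}
\newcommand\Ent{{\mathbf{H}}}
\newcommand\CK{{\mathcal K}}
\newcommand\CV{{\mathcal V}}
\newcommand\CE{{\mathcal E}}
\newcommand\eps{\varepsilon}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\SL}{SL}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{The limits of inverse results for short random walks in Abelian groups}
\author{Claude}
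\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider the sum of $m$ random elements of a set of $n$ real numbers. We determine how large $m$ must be for generalized arithmetic progressions to explain an atom of nearly maximal size $n^{-1-o(1)}$. For $m=(\log n)^{o(1)}$ we construct sets with such an atom that have only $n^{o(1)}$ elements in any progression of volume $n^{O(1)}$, whatever its rank. For $(\log n)^{c}\le m\le \sqrt n$, with $c>0$ fixed, such an atom forces $n^{1-o(1)}$ elements into one possibly improper progression of volume $n^{O(1)}$. For fixed $m\ge 4$ we also determine the finite Abelian groups in which coset-progressions fail in this way. The construction gives a version of the Lovett--Regev counterexample with no restriction on the rank.
\end{abstract}

\maketitle

\section{Introduction}

Let $A$ be a set of $n$ elements of an Abelian group $G$, and let $X_1,\dots,X_m$ be iid uniform in $A$. The largest atoms of the $m$-step random walks with and without replacement are
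$$\rho_m(A):=\max_{a}\P(X_1+\dots+X_m=a),\qquad
\rho_m^\ast(A):=\max_a \frac{\#\{B\subset A:\ |B|=m,\ \sum_{b\in B}b=a\}}{\binom nm}.$$
Bounds for atoms of random sums go back to Littlewood and Offord \cite{LO} and Erd\H{o}s \cite{E}. The inverse theory of Tao and Vu \cite{TVinverse}, brought to an optimal form by Nguyen and Vu \cite{NgV}, explains a large atom by placing the steps in one of the following structures.

\begin{definition}
A \emph{generalized arithmetic progression} (GAP) of rank $d$ in $G$ is a set, given together with a representation,
$$P=\{g_0+x_1g_1+\dots+x_dg_d:\ x_i\in\Z,\ 0\le x_i<N_i\},$$
where $g_i\in G$ and the $N_i$ are positive integers. Its \emph{volume} is $\Vol(P)=N_1\cdots N_d$. A \emph{coset-progression} is a set $H+P$ with $H$ a finite subgroup, and its volume is $|H|\Vol(P)$. A GAP or coset-progression is \emph{proper} if its cardinality equals its volume.
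\end{definition}

Our starting point is a theorem of Koenig, Nguyen and Pan, of which we quote a special case.

\begin{theorem}[{\cite[main result II]{KNP}}]\label{thm:KNP}
Let $\eps<1$ and $C$ be positive constants, and let $n^\eps\le m\le n/2$. If a set $A$ of $n$ real numbers has $\rho_m^\ast(A)\ge n^{-C}$, then all but $\eps n$ of its elements lie in a proper GAP of rank $d=O_{C,\eps}(1)$ and size at most $\max\{1,O_{C,\eps}(\rho_m^\ast(A)^{-1}m^{-d/2})\}$.
\end{theorem}

The same paper treats symmetric sets with $\rho_m(A)\ge m^{-C}$, and extends that result to finite Abelian groups, using coset-progressions and the discrepancy from the uniform measure. Tao \cite{Tao} proved an inverse theorem for walks whose concentration drops by a factor $m^{O(1)}$ in $m$ steps. Under the hypothesis $\rho\ge n^{-C}$, these results need $m$ to be at least a power of $n$. We ask how much shorter the walk can be. Some weakening of the conclusion is unavoidable.

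\begin{example}\label{ex}
Let $A$ be a union of $s\asymp\log^2 n$ translates $\theta_i+\{1,\dots,n/s\}$, where $1,\theta_1,\dots,\theta_s$ are linearly independent over $\Q$. The walk takes at most $ms^mn$ values, so $\rho_m^\ast(A)\ge n^{-1-o(1)}$ for $m\le\sqrt{\log n}$. A GAP of volume $n^{O(1)}$ spans a rational space of dimension $O(\log n)$, so it contains only $o(n)$ elements of $A$.
\end{example}

This set still has $n^{1-o(1)}$ elements in a single progression. In this note we show that for short walks even that much structure can disappear (Theorem \ref{thm:short}). We also find the length at which this happens (Theorem \ref{thm:long}) and, for walks of fixed length, the finite Abelian groups in which it happens (Theorem \ref{thm:groups}).

{\bf Notations.} Logarithms are natural unless a base is shown. Implied constants are absolute unless a subscript or the context indicates otherwise. We write $kA$ for the $k$-fold sumset, $q\cdot G=\{qg:g\in G\}$, and $|x|$ for the Euclidean norm of a vector. A set is symmetric if $A=-A$. We will use the elementary bounds
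\begin{equation}\label{eqn:trivial}
\rho_m(A),\ \rho_m^\ast(A)\ge \frac1{|mA|},\qquad \rho_m(A)\le\frac1n,\qquad \rho_m^\ast(A)\le2\rho_m(A)\ \text{ if }m\le\sqrt n.
\end{equation}
The last one holds because $X_1,\dots,X_m$ are then distinct with probability at least $1/2$.

\subsection{Short random walks over the real numbers}

By \eqref{eqn:trivial}, an atom of size $n^{-1-\eps}$ is nearly as large as possible. Our first result combines such an atom with an almost complete absence of progressions.

\begin{theorem}[Failure of inverse results for short walks, main result I]\label{thm:short}
For every $0<\delta\le1/2$ there is $c=c(\delta)>0$ such that the following holds. Let $\eps>0$, and let $n$ be sufficiently large in terms of $\delta$ and $\eps$. There is a symmetric set $A$ of $n$ integers with
$$\rho_m(A),\ \rho_m^\ast(A)\ge n^{-1-\eps}\qquad\text{for all } m\le(\log n)^{c\eps},$$
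such that every GAP $P\subset\R$, of any rank, satisfies
$$|A\cap P|\le\max\{n,\Vol(P)\}^{\delta}.$$
\end{theorem}

Thus Theorem \ref{thm:KNP} cannot be extended to all $m$, even if one gives up the bound on the rank, gives up properness, allows any fixed power of $n$ as the volume, and asks for only $n^{0.01}$ elements of $A$. The range of $m$ in Theorem \ref{thm:short} is optimal up to the value of $c$, for small $\delta$ and $\eps\le 1$, as the next result shows.

\begin{theorem}[Matching inverse result, main result II]\label{thm:long}
There is an absolute constant $C$ such that the following holds. Let $A$ be a set of $n\ge C$ elements of an Abelian group, let $m\ge4$ and $0<\eps\le1$, and assume that $\rho_m(A)\ge n^{-1-\eps}$. Then there is a GAP $P$, not necessarily proper, with
$$\Vol(P)\le n^C\qquad\text{and}\qquad |A\cap P|\ge (\log n)^{-C}\,n^{1-C\eps\log\log n/\log m}.$$
\end{theorem}

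The main ingredient of Theorem \ref{thm:long} is an entropy argument of Raghavan \cite{Rag}. Together the two theorems locate the threshold.

\begin{corollary}\label{cor:threshold}
Let $n\to\infty$, let $4\le m=m(n)\le\sqrt n$, and let $\rho$ be either $\rho_m$ or $\rho_m^\ast$.
\begin{enumerate}[(i)]
\item If $m\ge(\log n)^c$ for a fixed $c>0$, then every set $A$ of $n$ real numbers with $\rho(A)\ge n^{-1-o(1)}$ has $n^{1-o(1)}$ elements in some GAP of volume $n^{O(1)}$.
\item If $m=(\log n)^{o(1)}$, then there are sets $A$ of $n$ integers with $\rho(A)\ge n^{-1-o(1)}$ that have at most $n^{o(1)}$ elements in every GAP of volume $n^{O(1)}$.
\end{enumerate}
\end{corollary}

\subsection{Short random walks in finite Abelian groups}

There are two reasons why a finite group may contain no such example. If $|G|=n^{O(1)}$, then $G$ itself is a small coset-progression. If $G$ has bounded exponent, then the theorem of Gowers, Green, Manners and Tao \cite{GGMT2} supplies a subgroup. For walks of fixed length we show that, up to combining them, these are the only reasons.

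\begin{theorem}[Dichotomy for finite Abelian groups, main result III]\label{thm:groups}
Fix $m\ge4$, and let $G$ be a finite Abelian group.
\begin{enumerate}[(i)]
\item For every $0<\eps\le1/2$ there are a positive integer $q=q(m,\eps)$ and a number $\kappa=\kappa(\eps)\ge2$ such that the following holds for $n\ge n_0(m,\eps)$. If $|q\cdot G|\ge n^\kappa$, then $G$ contains a symmetric set $A$ of $n$ elements with $\rho_m(A),\rho_m^\ast(A)\ge n^{-1-\eps}$ such that every coset-progression in $G$, of any rank, satisfies
$$|A\cap(H+P)|\le\max\{n,\Vol(H+P)\}^\eps.$$
\item Let $q\ge1$ be any integer and let $\eps>0$. If a set $A\subset G$ of $n$ elements has $\rho_m(A)\ge n^{-1-\eps}$, then at least $(2n^\eps)^{-O_q(1)}n$ of its elements lie in one coset of a subgroup of order at most $n|q\cdot G|$.
\end{enumerate}
\end{theorem}

Part (ii) is a routine consequence of \cite{GGMT2}, and the content of the theorem is (i). Consider a sequence of groups $G_n$. If $|q\cdot G_n|=n^{O(1)}$ for some fixed $q$, then subgroups of polynomial size already explain atoms of size $n^{-1-o(1)}$. Otherwise, along a subsequence, no coset-progressions of polynomial volume do.

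Part (i) applies to every cyclic group of order at least $qn^{\kappa}$, and to every vector space of order at least $n^\kappa$ over a sufficiently large fixed prime field. Since $|G|\ge n^2$ in (i), the discrepancy from the uniform measure studied in \cite{KNP} is at least $\frac12n^{-1-\eps}$ for these examples.

\subsection{Sets of slow growth that avoid all progressions}

Both counterexamples come from one construction. Let $C_0$ be a sufficiently large absolute constant, and put
$$\kappa(\delta):=C_0\,\delta^{-1}\log(1/\delta),\qquad 0<\delta\le1/2.$$

\begin{theorem}\label{thm:master}
Let $r\ge4$ and $n\ge2^r$ be integers, and put $R=n^{1/r}$.
\begin{enumerate}[(i)]
\item There is a symmetric set $A$ of $n$ integers with
\begin{equation}\label{eqn:growth}
|kA|\le(61k)^rn\qquad\text{for all }k\ge1
\end{equation}
and the following property. If $0<\delta\le1/2$ and $\log V\ge R^{\kappa(\delta)}$, then every GAP in $\R$ of volume at most $V$ contains at most $V^\delta$ elements of $A$.
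\item Let $0<\delta\le 1/2$, and let $G$ be a finite Abelian group with a subgroup of order at least $n^{\kappa(\delta)}$ that can be generated by $r$ elements. There is a symmetric set $A\subset G$ of $n$ elements with \eqref{eqn:growth} and the following property. If $\log V\ge\max\{r,R^{\kappa(\delta)}\}$, then every coset-progression in $G$ of volume at most $V$ contains at most $V^\delta$ elements of $A$.
\end{enumerate}
\end{theorem}

This has two consequences for Freiman's theorem.

\begin{corollary}\label{cor:Freiman}
Let $0<\eps\le1/2$.
\begin{enumerate}[(i)]
\item There are arbitrarily large finite sets $A\subset\Z$ with $|A+A|\le|A|^{1+\eps}$ such that every GAP $P$ of volume $V\ge V_0(\eps)$ satisfies
$$|A\cap P|\le V^{O_\eps(\log\log\log V/\log\log V)}.$$
\item There is $c=c(\eps)>0$ such that, for arbitrarily large $K$, some finite set $A\subset\Z$ has $|A+A|\le K|A|$ and $|A|\ge K^{c\log\log K}$, while every GAP of volume at most $|A|^{1/\eps}$ contains at most $|A|^\eps$ of its elements.
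\end{enumerate}
\end{corollary}

The closest earlier work is that of Lovett and Regev \cite{LR}. They take $A$ to be the set of points of a random lattice in $\R^r$ in a ball of radius $r^{5/8}$. They prove that a GAP of rank at most $Cr$ and size at most $|A|$ contains at most a fraction $r^{-\Omega_C(r)}$ of $A$. Corollary \ref{cor:Freiman} has no restriction on the rank, allows progressions much larger than $A$, and bounds the intersection by an arbitrarily small power of $|A|$. Large rank cannot be ignored in our problem, because a GAP of volume $n^{O(1)}$ may have rank of order $\log n$, which is much larger than $r$.

We end the introduction with two remarks.

\begin{remark}
The use of a ball in a random lattice, together with the reverse Minkowski theorem of Regev and Stephens-Davidowitz \cite{RS}, is due to \cite{LR}. The new step is to apply a reverse Minkowski inequality to the lattice of relations between the progression and the random lattice. We then cut the resulting sublattice by coordinate hyperplanes while tracking its determinant. The determinant never increases under these cuts (Lemma \ref{lemma:slicing}), so their number does not matter.
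\end{remark}

\begin{remark}
For improper progressions our bounds concern the volume and not the cardinality. The progressions in the inverse theorems of \cite{KNP} are proper, so there the two agree. Our sets lie in small convex progressions, and so they are consistent with the polynomial Freiman--Ruzsa conjecture in its convex form (see \cite{Rag}). We do not know whether the factor $\log(1/\delta)$ in $\kappa(\delta)$ is necessary.
\end{remark}

\section{Supporting lemmas}

A lattice is a discrete subgroup of a Euclidean space, and a sublattice is a subgroup of any rank. The determinant of a lattice is its covolume in its linear span, with $\det\{0\}=1$. A sublattice $\Lambda'\subset\Lambda$ is \emph{primitive} if it is the intersection of $\Lambda$ with a subspace. In that case $\Lambda/\Lambda'$ denotes the projection of $\Lambda$ orthogonal to $\Lambda'$, which is a lattice of determinant $\det\Lambda/\det\Lambda'$. A lattice has only finitely many sublattices with determinant below a given bound.

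Call a lattice $L\subset\R^r$ of rank $r\ge 4$ and determinant $1$ \emph{good} if every sublattice $M$ of rank $j\ge1$ satisfies
\begin{equation}\label{eqn:good}
(\det M)^{1/j}\ge\frac1{24}\,r^{(r-j)/(2r)}.
\end{equation}
Taking $j=1$, nonzero vectors of a good lattice have length at least $\sqrt r/30$. Random lattices are known to have this kind of property \cite{SW,LR}. We need it for a pair of lattices.

\begin{lemma}\label{lemma:good}
Let $r\ge4$, and let $G_0$ be a finite Abelian group that can be generated by $r$ elements. There are a good lattice $L\subset\R^r$ and a surjective homomorphism $\pi:L\to G_0$ such that $|G_0|^{-1/r}\ker\pi$ is also good.
\end{lemma}

\begin{proof}
Choose $L$ according to the unique $\SL_r(\R)$-invariant probability measure on full-rank lattices of determinant $1$. Let $\omega_k$ be the volume of the unit ball in $\R^k$. By Thunder's mean value formula (\cite{Th}, see also \cite{SW}), for $1\le j<r$ the expected number of primitive sublattices of rank $j$ and determinant at most $T$ is $c_{r,j}T^r$, where
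$$c_{r,j}=\frac1r\binom rj\cdot\prod_{i=1}^j\frac{\omega_{r-j+i}}{\omega_i}\cdot\frac{\zeta(2)\cdots\zeta(j)}{\zeta(r-j+1)\cdots\zeta(r)}.$$
The last factor is less than $3$. Also $\omega_k/\omega_{k-1}=\int_{-\pi/2}^{\pi/2}\cos^k\theta\,d\theta\le\sqrt{2\pi/k}$, so
$$\prod_{i=1}^j\frac{\omega_{r-j+i}}{\omega_i}\le\prod_{i=1}^j\prod_{k=1}^{r-j}\sqrt{\frac{2\pi}{i+k}}\le\Big(\frac{36}r\Big)^{j(r-j)/2}.$$
Here we used that the geometric mean of the numbers $i+k$ is at least $(s!)^{1/s}\ge r/(2e)$, where $s=\max\{j,r-j\}$. With $T=\frac14(r/36)^{j(r-j)/(2r)}$ the expectation is therefore at most $\frac3r2^{-r}$. Summing over $j$, the lattice $L$ is good with probability at least $1-3\cdot2^{-r}>1/2$. (The case $j=r$ of \eqref{eqn:good} is automatic.)

Given $L$, choose $\pi$ uniformly among the surjections $L\to G_0$. The lattice $|G_0|^{-1/r}\ker\pi$ has determinant $1$ and an $\SL_r(\R)$-invariant law, so it too is good with probability greater than $1/2$.
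\end{proof}

The next lemma is a variant of the reverse Minkowski theorem. The statement in \cite{RS} would give it with $t$ depending logarithmically on $D$, which is not enough for the sharp threshold. We therefore repeat the argument of \cite{RS}, which incorporates an observation of Bobkov \cite{Bob}, with a different input from convex geometry. We use the following three facts about a symmetric convex body $\CK\subset\R^k$ and a centered rotation-invariant Gaussian measure $\gamma$.

\begin{itemize}
\item (Pisier \cite{Pis}.) There is a centered ellipsoid $\CE$ such that, for all $\tau\ge1$, the body $\CK$ is covered by at most $e^{Ck/\tau}$ translates of $\tau\CE$, and $\CE$ is covered by at most $e^{Ck/\tau}$ translates of $\tau\CK$. Here $C\ge1$ is absolute.
\item (Anderson \cite{And}.) We have $\gamma(\CK+x)\le\gamma(\CK)$ for all $x$.
\item (Cordero-Erausquin, Fradelizi and Maurey \cite{CFM}.) For every diagonal, and hence every symmetric, matrix $U$, the function $s\mapsto\gamma(e^{sU}\CK)$ is log-concave on $\R$.
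\end{itemize}

\begin{lemma}\label{lemma:RM}
There is an absolute constant $C_1\ge1$ such that the following holds. Let $0<\eta\le1$ and $t=C_1\eta^{-2}$, and let $\Gamma$ be a lattice of rank at most $D$. Then $\Gamma$ has a sublattice $\Gamma'$ with $\det\Gamma'\le t^D$ such that the vectors of $\Gamma$ of length at most $2\sqrt D$ lie in at most $e^{\eta D}$ cosets of $\Gamma'$.
\end{lemma}

\begin{proof}
Let $\sigma=c\eta^{3/2}$, where $c>0$ is a small absolute constant. On any Euclidean space, let $\gamma$ be the Gaussian probability measure whose density $\varphi$ is proportional to $e^{-|x|^2/(2\sigma^2)}$.

\emph{A good position.} We first show that every symmetric convex body $\CK\subset\R^k$ of volume $1$ satisfies
\begin{equation}\label{eqn:position}
\sup_{T\in\SL_k(\R)}\gamma(T\CK)\ge e^{-\eta k/2}.
\end{equation}
Apply a map in $\SL_k(\R)$ that turns Pisier's ellipsoid into a ball, of radius $b$ say. This ball has volume at least $e^{-Ck}$, so $b=\Omega(\sqrt k)$. Put $\tau=4C/\eta$. The ball of radius $b/\tau$ is covered by at most $e^{\eta k/4}$ translates of $\CK$. By Markov's inequality its Gaussian measure is at least $1-k\sigma^2\tau^2/b^2\ge1-\eta/8\ge e^{-\eta/4}$, provided that $c$ is small. Anderson's inequality now gives \eqref{eqn:position}.

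\emph{Voronoi cells.} Call a lattice \emph{admissible} if all its sublattices have determinant at least $1$. Let $\CV(\Lambda)$ be the Voronoi cell of $\Lambda$ in its span, and put $F(\Lambda)=\gamma(\CV(\Lambda))$. We prove by induction on $k$ that
\begin{equation}\label{eqn:Voronoi}
F(\Lambda)\ge e^{-\eta k/2}\qquad\text{for every admissible }\Lambda\text{ of rank }k.
\end{equation}
The case $k=0$ is trivial. Say that an admissible $\Lambda$ \emph{splits} if it has a sublattice $\Lambda'$ with $0<\rank\Lambda'<k$ and $\det\Lambda'=1$. Then $\Lambda'$ is primitive, and both $\Lambda'$ and $\Lambda/\Lambda'$ are admissible. The product $\CV(\Lambda')\times\CV(\Lambda/\Lambda')$ is a fundamental domain for $\Lambda$, and the Voronoi cell has the largest Gaussian measure among fundamental domains. Hence $F(\Lambda)\ge F(\Lambda')F(\Lambda/\Lambda')$, and \eqref{eqn:Voronoi} holds by induction when $\Lambda$ splits.

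Shrinking a lattice decreases $F$. We can shrink an admissible lattice, keeping it admissible, until it splits or has determinant $1$. So it suffices to treat admissible lattices of rank $k$ and determinant $1$ in $\R^k$. These form a compact set by Mahler's criterion. For $T\in\SL_k(\R)$ we have
\begin{equation}\label{eqn:F}
F(T\Lambda)=\int_{\CV(\Lambda)}\max_{y\in\Lambda}\varphi(T(x-y))\,dx,
\end{equation}
so $F$ is continuous. Let $\Lambda$ minimize $F$ on this compact set. We may assume that $\Lambda$ does not split. Then $T\Lambda$ is admissible for all $T\in\SL_k(\R)$ near the identity, and $\Lambda$ is a local minimum of $F$.

Let $U$ be symmetric with trace zero, and take $T=e^{sU}$ in \eqref{eqn:F}. Near $s=0$ the integrand is Lipschitz in $s$, uniformly in $x$. For each $x$ in the interior of $\CV(\Lambda)$, the maximum is attained at $y=0$ when $s$ is small enough. Dominated convergence gives
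$$\frac{d}{ds}\Big|_{s=0}\gamma(e^{sU}\CV(\Lambda))=\frac{d}{ds}\Big|_{s=0}F(e^{sU}\Lambda)=0.$$
By log-concavity, $\gamma(e^U\CV(\Lambda))\le\gamma(\CV(\Lambda))$. By polar decomposition, $\gamma(T\CV(\Lambda))\le F(\Lambda)$ for all $T\in\SL_k(\R)$. Now \eqref{eqn:position} proves \eqref{eqn:Voronoi}.

\emph{Counting.} Since $\CV(\Lambda)$ is symmetric, $\gamma(y+\CV(\Lambda))\ge e^{-|y|^2/(2\sigma^2)}F(\Lambda)$. These translates tile the span as $y$ ranges over $\Lambda$. Hence, for admissible $\Lambda$ of rank at most $D$,
\begin{equation}\label{eqn:theta}
\sum_{y\in\Lambda}e^{-|y|^2/(2\sigma^2)}\le e^{\eta D/2}.
\end{equation}
Put $t=2/(\sigma\sqrt\eta)=C_1\eta^{-2}$, and let $\Gamma'$ minimize $t^{-\rank\Gamma'}\det\Gamma'$ among the sublattices of $\Gamma$. Comparison with $\{0\}$ gives $\det\Gamma'\le t^D$. By minimality, $\Gamma'$ is primitive and $\Lambda=t^{-1}(\Gamma/\Gamma')$ is admissible. The cosets to be counted give distinct vectors of $\Lambda$ of length at most $2\sqrt D/t$. By \eqref{eqn:theta} there are at most $\exp(2D/(t\sigma)^2+\eta D/2)=e^{\eta D}$ of them.
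\end{proof}

The last lemma is what frees us from the rank of the progression.

\begin{lemma}\label{lemma:slicing}
Let $\Lambda\subset\R^r$ be a lattice, let $\Gamma$ be a sublattice of $\Z^d\times\Lambda$, and let $p$ be the projection to $\R^r$. Put $\Gamma_d=\Gamma\cap(\{0\}\times\Lambda)$. Then $\det\Gamma_d\le\det\Gamma$. Moreover, for every integer $j$ with $\rank\Gamma_d\le j\le\rank p(\Gamma)$, the lattice $\Lambda$ has a sublattice of rank $j$ and determinant at most $\det\Gamma$.
\end{lemma}

\begin{proof}
For $0\le i\le d$ let $\Gamma_i=\{(x,y)\in\Gamma:x_1=\dots=x_i=0\}$. If $\Gamma_i\ne\Gamma_{i-1}$, then $\Gamma_{i-1}=\Gamma_i\oplus\Z u$ for a vector $u$ whose $i$-th coordinate is a nonzero integer. The distance from $u$ to the span of $\Gamma_i$ is then at least $1$. Hence $\det\Gamma_i\le\det\Gamma_{i-1}$ for every $i$.

Next we show that $\det p(\Gamma_i)\le\det\Gamma_i$. Take a basis $u_1,\dots,u_a$ of $\Gamma_i\cap\ker p$, and lift a basis of $p(\Gamma_i)$ to $w_1,\dots,w_b\in\Gamma_i$. Together these form a basis of $\Gamma_i$, and we compute its determinant by Gram--Schmidt. The $u_l$ contribute at least $1$, since their Gram determinant is a positive integer. The distance from $w_l$ to the span of the preceding vectors is at least the distance from $p(w_l)$ to the span of $p(w_1),\dots,p(w_{l-1})$. So the $w_l$ contribute at least $\det p(\Gamma_i)$.

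Finally, $\rank p(\Gamma_i)$ decreases from $\rank p(\Gamma)$ to $\rank\Gamma_d$ in steps of at most one, so it takes the value $j$.
\end{proof}

\section{Sets of slow growth: proof of Theorem \ref{thm:master}}

We prove the two parts together. In (i) we first construct a set of real numbers, and pass to integers at the end. Write $\kappa=\kappa(\delta)$, which we may assume is at least $56$. Since $R\ge2$, we have $64R\le R^7$.

\emph{The construction.} For (i), let $L\subset\R^r$ be any good lattice, let $G=\R$, and let $\pi:L\to\R$ be an injective homomorphism. For (ii), let $G_0$ be the given subgroup and take $L$ and $\pi$ from Lemma \ref{lemma:good}. In this case $S^{-1}\ker\pi$ is good, where $S=|G_0|^{1/r}\ge R^\kappa$.

A ball of radius $R\sqrt r/2$ contains a cube of volume $R^r=n$. By averaging, some translate of it contains at least $n$ points of $L$. Taking differences, $L$ has at least $n$ vectors of length at most $R\sqrt r$. Choose a symmetric set $B$ of exactly $n$ of them, including $0$ when $n$ is odd, and put $A=\pi(B)$. The map $\pi$ is injective on $B$, because in (ii) nonzero vectors of $\ker\pi$ have length at least $S\sqrt r/30>2R\sqrt r$.

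Distinct points of $L$ are at distance at least $\sqrt r/30$. Comparing volumes gives
$$|kA|\le|kB|\le(1+60kR)^r\le(61k)^rn,$$
which is \eqref{eqn:growth}. The same comparison inside an affine subspace $W$ of dimension $j$ gives
\begin{equation}\label{eqn:packing}
|B\cap W|\le(1+60R)^j\le R^{7j}.
\end{equation}

\emph{The lattice of relations.} Let $H+P$ have volume at most $V$, where $H=\{0\}$ in (i). Put $v=\log V$ and $d=\lfloor3v\rfloor$. We have $\lceil\log_2N\rceil\le3\log N$ for all integers $N\ge1$. Writing the coefficients of $P$ in binary and adding zero generators, we place $P$ inside a \emph{cube}
$$Q=\{g_0+x_1g_1+\dots+x_dg_d:\ x\in\{0,1\}^d\}.$$
We will show that $|A\cap(H+Q)|\le V^\delta$ for every such cube. Define
$$\lambda=\frac{\sqrt v}{R\sqrt r},\qquad \Gamma=\Big\{(x,\lambda y):\ x\in\Z^d,\ y\in L,\ \pi(y)-\sum_{l=1}^dx_lg_l\in H\Big\}.$$
In (i) the vector $x$ determines $y$, so $\rank\Gamma\le d$. In (ii) we have $\rank\Gamma\le d+r$ and $r\le v$. In both cases $\rank\Gamma\le D:=4v$.

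Let $B_1=\{y\in B:\pi(y)\in H+Q\}$, which we may assume is nonempty, and fix $y_0\in B_1$. For each $y\in B_1$ choose $x(y)\in\{0,1\}^d$ with $\pi(y)\in H+g_0+\sum_l x_l(y)g_l$. The vectors
\begin{equation}\label{eqn:vectors}
\big(x(y)-x(y_0),\ \lambda(y-y_0)\big),\qquad y\in B_1,
\end{equation}
lie in $\Gamma$ and have squared length at most $3v+4v\le4D$. Apply Lemma \ref{lemma:RM} with $\eta=\delta/8$. We obtain a sublattice $\Gamma'$ such that the vectors \eqref{eqn:vectors} lie in at most $V^{\delta/2}$ of its cosets, and
\begin{equation}\label{eqn:w}
|H|\det\Gamma'\le Vt^{4v}\le e^{w},\qquad\text{where } w:=C_2v\log(1/\delta)
\end{equation}
and $C_2$ depends only on $C_1$. Put
$$L'=\{y:(x,\lambda y)\in\Gamma'\text{ for some }x\},\qquad L''=\{y:(0,\lambda y)\in\Gamma'\},$$
and let $j=\rank L'$ and $i=\rank L''$. Then $B_1$ lies in at most $V^{\delta/2}$ cosets of $L'$, so by \eqref{eqn:packing}
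\begin{equation}\label{eqn:B1}
|B_1|\le V^{\delta/2}R^{7j}.
\end{equation}

\begin{claim}\label{claim}
We have $R^{\kappa j/24}\le e^w$.
\end{claim}

\begin{proof}
We may assume that $j\ge1$. Suppose first that $i\le r/2$. This always holds in (i), where $i=0$. Put $h=\min\{j,\lfloor r/2\rfloor\}$, so that $i\le h\le j\le3h$. By Lemma \ref{lemma:slicing}, applied to $\Gamma'\subset\Z^d\times\lambda L$, there is a sublattice $M\subset L$ of rank $h$ with $\lambda^h\det M\le e^w$.

As $2\le2h\le r$ and $r\ge4$, we have $(\log r)/r\le\log(2h)/(2h)$. Also $h\le\rank\Gamma\le4v$. Hence $r^{h/(2r)}\le(2h)^{1/4}\le2v^{1/4}$. By \eqref{eqn:good} and the hypothesis $v\ge R^\kappa$,
$$e^{w/h}\ge\lambda(\det M)^{1/h}\ge\frac{\sqrt v}{24R}\,r^{-h/(2r)}\ge\frac{v^{1/4}}{48R}\ge R^{\kappa/4-7}\ge R^{\kappa/8}.$$
Since $j\le3h$, the claim follows in this case.

Now suppose that $i>r/2$, so that we are in (ii). We have $\pi(L'')\subset H$, and so $M=L''\cap\ker\pi$ has index at most $|H|$ in $L''$. By Lemma \ref{lemma:slicing} and \eqref{eqn:w}, we get $\lambda^i\det M\le|H|\det\Gamma'\le e^w$. On the other hand $\lambda\ge1/R$ because $v\ge r$, and $(\det M)^{1/i}\ge S/24$ because $S^{-1}\ker\pi$ is good. Therefore
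$$e^{w/i}\ge\frac{R^\kappa}{24R}\ge R^{\kappa/8}.$$
Since $j\le r<2i$, the claim follows again.
\end{proof}

By \eqref{eqn:B1} and Claim \ref{claim},
$$|A\cap(H+Q)|=|B_1|\le V^{\delta/2}e^{168w/\kappa}=V^{\delta/2+168C_2\delta/C_0}\le V^\delta,$$
provided that $C_0\ge336C_2$. This proves (ii), and it proves (i) for the real set $\pi(B)$, which does not depend on $\delta$.

\emph{Passing to integers.} Let $\psi:L\to\R$ be a homomorphism and let $B_1\subset B$. The set $\psi(B_1)$ lies in a real cube of dimension $d$ exactly when the vector $(\psi(y))_{y\in B_1}$ lies in a subspace of $\R^{B_1}$ spanned by the all-ones vector and $d$ zero-one vectors. As $B_1$ and $d$ vary there are only finitely many such subspaces. For each of them fix a finite system of defining equations $\sum_{y\in B_1}c_yz_y=0$ with integer coefficients.

Choose a homomorphism $\psi:L\to\Z$ that is injective on $B$ and does not vanish on any of the finitely many nonzero vectors $\sum_yc_yy\in L$ arising from these equations. Every one of these equations that is satisfied by $\psi$ is then satisfied by $\pi$. So if $\psi(B_1)$ lies in a cube of dimension $d$, then so does $\pi(B_1)$. Hence the bound for cubes holds for $A=\psi(B)$, as does \eqref{eqn:growth}. \qed

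\section{An inverse result for longer walks: proof of Theorem \ref{thm:long}}

Random variables in this section take finitely many values in an Abelian group. We write $\Ent$ for Shannon entropy and $X^{(k)}$ for the sum of $k$ independent copies of $X$. The following lemma and its proof are a variant of Raghavan's \cite[Propositions 2.11 and 3.1]{Rag}.

\begin{lemma}\label{lemma:entropy}
Let $B$ be a finite nonempty set with $|B-B|\le K|B|$, and let $J\ge1$ be an integer. There is a random variable $X$ with values in $B$ such that
$$\Ent(X)\ge\log|B|-4J\log K,\qquad \Ent(X^{(2^J)})\le\log|B|+7J\log K.$$
\end{lemma}

\begin{proof}
For independent $X,Y$ let $\Delta[X;Y]=\Ent(X-Y)-\frac12\Ent(X)-\frac12\Ent(Y)\ge0$. Among all pairs of distributions on $B$, choose $(X,Y)$ to minimize
$$\Delta[X;Y]+\frac1{4J}\big(2\log|B|-\Ent(X)-\Ent(Y)\big).$$
Two uniform distributions give a value at most $\log K$. This proves the first inequality, and shows that $\Delta[X;Y]\le\log K$. Put
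$$\Delta_k=\Delta[X^{(k)};Y^{(k)}],\qquad f_k=\Ent(X^{(k)})-\Ent(X)+\Ent(Y^{(k)})-\Ent(Y).$$

For $k\ge 2$ let $Z=X+X^{(k-1)}$ and $Z'=Y+Y^{(k-1)}$, with all four summands independent. The chain rule gives
$$\Ent(X-Y)+\Ent(X^{(k-1)}-Y^{(k-1)})\ge\Ent(Z-Z')+\Ent(X-Y\mid Z,Z').$$
It also gives $\Ent(X)+\Ent(X^{(k-1)})=\Ent(Z)+\Ent(X\mid Z)$, and likewise for $Y$. Combining these yields the fibring inequality (see \cite{GGMT1})
$$\Delta_1+\Delta_{k-1}\ge\Delta_k+\E_{z,z'}\,\Delta\big[(X\mid Z=z);(Y\mid Z'=z')\big],$$
where $z,z'$ are distributed as $Z,Z'$. The conditioned variables take values in $B$, and on average the sum of their entropies is $\Ent(X)+\Ent(Y)-(f_k-f_{k-1})$. By minimality the last expectation is at least $\Delta_1-(f_k-f_{k-1})/(4J)$. Summing over $k$ gives
$$\Delta_k\le\Delta_1+\frac{f_k}{4J}.$$

Let $U,U',W$ be independent, with $U'$ a copy of $U$. The Kaimanovich--Vershik inequality \cite{KV} gives
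$$\Ent(U+U')\le\Ent(U+U'-W)\le2\Ent(U-W)-\Ent(W)=\Ent(U)+2\Delta[U;W].$$
Applying this to $X^{(k)}$ and $Y^{(k)}$ in both orders, we get $f_{2k}\le f_k+4\Delta_k$. Therefore
$$f_{2k}+4J\Delta_1\le(1+1/J)(f_k+4J\Delta_1).$$
As $f_1=0$, it follows that $f_{2^J}\le4(e-1)J\Delta_1\le7J\log K$, which implies the second inequality.
\end{proof}

The next lemma is an entropy form of the standard dissociativity argument (compare \cite[Proposition 2.3]{TVinverse}).

\begin{lemma}\label{lemma:cube}
Let $d\ge1$ and $N\ge2d$ be integers, and assume that $\Ent(X^{(N)})<\frac d2\log2$. Then there is a GAP $P$ of volume at most $3^d$ with $\P(X\in P)\ge1/2$.
\end{lemma}

\begin{proof}
Assume that there is no such GAP. Let $Y_1,Z_1,\dots,Y_N,Z_N$ be independent copies of $X$, and let $\xi_1,\dots,\xi_N$ be independent fair bits. Then $X^{(N)}$ has the law of $\sum_iY_i+\sum_i\xi_i(Z_i-Y_i)$.

Examine the differences $Z_i-Y_i$ in order, and keep one if it is not a $\{0,\pm1\}$-combination of those already kept. While fewer than $d$ have been kept, the next is kept with conditional probability at least $1/2$, because rejecting it requires $Z_i$ to lie in a given GAP of volume at most $3^d$. So with probability at least $1/2$ we keep at least $d$ differences. The kept differences have distinct subset sums. Conditioning on all the $Y_i$ and $Z_i$, we obtain $\Ent(X^{(N)})\ge\frac d2\log2$, a contradiction.
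\end{proof}

We use the Balog--Szemer\'edi--Gowers theorem in the following form \cite[Chapter 2]{TVbook}. If $K\ge2$ and a finite set $B_0$ has at least $|B_0|^3/K$ solutions to $b_1+b_2=b_3+b_4$, then some $B\subset B_0$ has $|B|\ge K^{-O(1)}|B_0|$ and $|B\pm B|\le K^{O(1)}|B|$.

\begin{proof}(of Theorem \ref{thm:long})
We may assume that $\eps\log\log n\le\log m$, since otherwise a single point of $A$ serves as $P$.

\emph{A scale of slow decay.} Let $\mu$ be the uniform measure on $A$, and put $E_k=\|\mu^{*k}\|_2^2$. Let $I=\lfloor\log_2m\rfloor-1\ge\frac13\log_2m$. We have $E_1=1/n$, and $E_{2^I}\ge\rho_m(A)\ge n^{-1-\eps}$ by Cauchy--Schwarz. So for some $k=2^i$ with $0\le i<I$, the measure $\nu=\mu^{*k}$ and the number $E=E_k\ge n^{-2}$ satisfy
$$\|\nu*\nu\|_2^2\ge E/K,\qquad\text{where } K:=2n^{\eps/I}.$$

\emph{A set of small doubling.} Put $M=64K$. Write $\nu=\nu_-+\nu_0+\nu_+$, restricting $\nu$ to the sets where $\nu<E/M$, where $E/M\le\nu\le ME$, and where $\nu>ME$. Then $\|\nu_-\|_2^2\le E/M$ and $\|\nu_+\|_1\le1/M$. By Young's inequality,
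$$\|\nu_0*\nu_0\|_2\ge\|\nu*\nu\|_2-2\|\nu*(\nu_-+\nu_+)\|_2\ge\sqrt{E/K}-4\sqrt{E/M}=\tfrac12\sqrt{E/K}.$$
Thus the support $B_0$ of $\nu_0$ has at most $M/E$ elements and at least $E^{-3}/(4KM^4)$ solutions to $b_1+b_2=b_3+b_4$. In particular $|B_0|\ge K^{-O(1)}/E$. We obtain a set $B\subset B_0$ with
$$K^{-O(1)}/E\le|B|\le M/E\le n^{O(1)},\qquad|B-B|\le K^{O(1)}|B|.$$

\emph{The progression.} Let $J=\lceil2\log_2\log n\rceil$, so that $2^J\ge\log^2n$ and
\begin{equation}\label{eqn:JK}
J\log K=O\Big(\log\log n+\frac{\eps\log n\log\log n}{\log m}\Big)=O(\log n).
\end{equation}
Lemma \ref{lemma:entropy} gives a random variable $X$ on $B$ with $\Ent(X)\ge\log|B|-O(J\log K)$ and $\Ent(X^{(2^J)})=O(\log n)$. For large $n$ we can apply Lemma \ref{lemma:cube} with $N=2^J$ and some $d=O(\log n)$. This gives a GAP $P$ of volume $n^{O(1)}$ with $\P(X\in P)\ge1/2$. Conditioning on whether $X\in P$,
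$$\Ent(X)\le\log2+\tfrac12\log|B\cap P|+\tfrac12\log|B|.$$
Hence $|B\cap P|\ge K^{-O(J)}|B|$. As $\nu\ge E/M$ on $B$, we get $\nu(P)\ge K^{-O(J)}$. Since $\nu$ is an average of translates of $\mu$, some translate of $P$ contains at least $K^{-O(J)}n$ elements of $A$. The theorem now follows from the first estimate in \eqref{eqn:JK}.
\end{proof}

\section{Short random walks: proof of Theorem \ref{thm:short} and Theorem \ref{thm:groups}}

\begin{proof}(of Theorem \ref{thm:short})
Let $\kappa=\kappa(\delta)$ and $c=1/(2\kappa)$, and put
\begin{equation}\label{eqn:r}
r=\Big\lceil\frac{\kappa\log n}{\log\log n}\Big\rceil.
\end{equation}
For large $n$ we have $r\ge4$ and $2^r\le n$. Let $A$ be the set from Theorem \ref{thm:master}(i). Since $R^\kappa=n^{\kappa/r}\le\log n$, we may take $V=\max\{n,\Vol(P)\}$ there, which gives the bound on $|A\cap P|$. For $m\le(\log n)^{c\eps}$ we have $r\log(61m)\le(\eps/2+o(1))\log n$. So $|mA|\le n^{1+\eps}$ by \eqref{eqn:growth}, and \eqref{eqn:trivial} completes the proof.
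\end{proof}

\begin{proof}(of Theorem \ref{thm:groups})
For (i), let $\kappa=\kappa(\eps)$ and put
$$r=\Big\lfloor\frac{\eps\log n}{\log(61m)}\Big\rfloor,\qquad R_0=(61m)^{2/\eps},\qquad q=\lceil R_0^\kappa\rceil!\,.$$
For large $n$ we have $r\ge4$, $2\le R=n^{1/r}\le R_0$ and $\log n\ge\max\{r,R^\kappa\}$. Write $G=\bigoplus_i\Z/q_i\Z$ with $q_{i+1}\mid q_i$, adding trivial factors so that there are at least $r$ of them. Suppose that $q_1\cdots q_r<n^\kappa$. Then $q_r<R^\kappa$, so $q_i\mid q$ for all $i\ge r$. This gives $|q\cdot G|\le q_1\cdots q_r<n^\kappa$, contrary to the hypothesis.

Hence the first $r$ factors form a subgroup of order at least $n^\kappa$. Theorem \ref{thm:master}(ii), with $\delta=\eps$ and $V=\max\{n,\Vol(H+P)\}$, gives a set $A$ with the required intersection bound. It has $|mA|\le(61m)^rn\le n^{1+\eps}$, so \eqref{eqn:trivial} applies.

For (ii), let $K=2n^\eps$ and let $\mu$ be uniform on $A$. Since $m\ge4$, we have $\|\mu*\mu\|_2^2\ge\rho_m(A)$, so $A$ has at least $n^3/K$ solutions to $a_1+a_2=a_3+a_4$. By the Balog--Szemer\'edi--Gowers theorem and Pl\"unnecke's inequality, some $B\subset A$ has $|B|\ge K^{-O(1)}n$ and $|3B|\le K^{O(1)}|B|$. Let $\bar B$ be the image of $B$ in $G/(q\cdot G)$, and let $f$ be the size of the largest fibre of $B\to\bar B$. Then
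$$f|\bar B+\bar B|\le|3B|\le K^{O(1)}f|\bar B|.$$
The main theorem of \cite{GGMT2} states that, in an Abelian group annihilated by $q$, a finite nonempty set $\bar B$ with $|\bar B+\bar B|\le K'|\bar B|$ is covered by $(2K')^{O(q^3)}$ cosets of a subgroup of order at most $|\bar B|$. The preimage of this subgroup in $G$ has order at most $n|q\cdot G|$, and one of its cosets contains at least $K^{-O_q(1)}n$ elements of $B$.
\end{proof}

\section{Proof of the corollaries}

\begin{proof}(of Corollary \ref{cor:threshold})
In (i), by \eqref{eqn:trivial} we have $\rho_m(A)\ge n^{-1-\eps}$ with $\eps=o(1)$ in both models. Since $\log\log n/\log m\le1/c$, Theorem \ref{thm:long} gives the result. In (ii), for each fixed $\eps$ we have $m\le(\log n)^{c(\eps)\eps}$ for all large $n$. So we can apply Theorem \ref{thm:short} with $\delta=\eps$ tending to zero sufficiently slowly.
\end{proof}

\begin{proof}(of Corollary \ref{cor:Freiman})
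For (i), fix an integer $R\ge122^{1/\eps}$, and apply Theorem \ref{thm:master}(i) with $n=R^r$ and $r$ arbitrarily large. Then $|A+A|\le122^rn\le n^{1+\eps}$. Given $V$, take
$$\delta=C_0\log R\cdot\frac{\log\log\log V}{\log\log V}.$$
For $V\ge V_0(\eps)$ we have $1/\log\log V\le\delta\le1/2$. Hence $\kappa(\delta)\log R\le\log\log V$, and the theorem gives $|A\cap P|\le V^\delta$.

For (ii), let $\delta=\eps^2$, let $r$ be as in \eqref{eqn:r}, and take $A$ from Theorem \ref{thm:master}(i). Then $|A+A|\le K|A|$ with $K=122^r$, and $\log K\log\log K=O_\eps(\log n)$. With $V=n^{1/\eps}$ we have $\log V\ge R^{\kappa(\delta)}$, so every GAP of volume at most $V$ contains at most $V^\delta=n^\eps$ elements of $A$.
\end{proof}

\end{document}
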